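# Counterfactual Mean Embeddings Need Negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual mean embedding (CME) estimator represents a counterfactual distribution by a weighted sample whose weights may be negative. Matching, propensity score weighting and generative models produce nonnegative measures instead. We show that this restriction has a polynomial statistical cost, and we determine its exponent. Let $\alpha,\beta\in[0,1]$ be the smoothness of the density ratio and of the conditional mean, and let $m$ be the target sample size. For estimators that return a probability distribution without being told the outcome kernel, the optimal worst-case rate is
$$m^{-\min\{1/2,\ (\alpha+\beta)/(1+\alpha)\}+o(1)},$$
whereas signed weights attain $m^{-\min\{1/2,\ \alpha+\beta\}}$. The lower bound persists with polynomially many controls. It also applies to every nonnegative covariate-based weighting estimator of a single counterfactual mean. A sequential balancing algorithm attains it. For $\alpha\le1/2$ we determine how the rate improves when some negative mass is allowed. Negative weights are also necessary for root-$m$ estimation over certain Hölder classes in every dimension $d\ge9$.

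## 1. Introduction

A health authority that has treated one group of patients wants to know how they would have fared without treatment. It has the outcomes of untreated patients, whose covariates are distributed differently. The most useful answer is a population: a reweighted control group or a synthetic data set, from which later analysts can compute whichever statistics they need.

Muandet et al. (2021) estimate the kernel mean of the counterfactual distribution by a sum $\sum_iw_i\ell(\cdot,Y_i)$. The weights depend only on covariates, so one set of weights serves every outcome kernel $\ell$. Some weights may be negative, so the estimate is not a population. Those authors convert it into a sample by kernel herding, and leave counterfactual sample generation as an open problem. This raises three questions.

**Nonnegative weights.** Matching, inverse propensity weighting and most balancing methods exclude negative weights. The true importance weights are nonnegative, so one might expect that some such method loses nothing. Is this so?

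**Counterfactual samples.** Can a generative model produce a distribution that answers later queries as accurately as a signed sample does?

**The amount of negativity.** If negative weights are needed, how large must their total be?

We answer these questions in the smoothness model of Muandet et al. (2021), with a bounded density ratio.

1. Every estimator that returns a probability distribution is polynomially slower than signed weighting when $\alpha>0$ and $\alpha+2\beta<1$ (Theorems 1 and 2). For example, if the density ratio lies in the covariate kernel's Hilbert space and the outcome model is unrestricted, the two rates are $m^{-1/3}$ and $m^{-1/2}$.
2. Explicit nonnegative weights attain the exponent of the lower bound for all $\alpha,\beta\in[0,1]$ and every bounded kernel (Theorem 3). For $\alpha\le1/2$, the bounds match up to logarithms for every budget $\eta\in[0,1]$ on the negative mass.
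3. The separation also occurs for Hölder functions of uniformly distributed covariates in fixed dimension (Theorem 5).

Section 2 states the model, Section 3 defines the estimators, and Section 4 analyzes their convergence. Section 5 gives applications. Proofs are in the appendices.

### 1.1 Related Work

**Signed estimators.** Kernel ridge weights give root-$n$ estimates of a counterfactual mean when the regression function lies in the reproducing kernel Hilbert space (Hirshberg et al., 2019; Mou et al., 2023). For rougher functions, smoothness of the density ratio can compensate. The threshold $r+s\ge d/2$ for Hölder exponents $r,s$ appears in Robins et al. (2009); see also Newey and Robins (2018). Theorem 1 is a kernel version of this principle and serves as our benchmark.

**Nonnegative weights.** Examples include propensity score weighting (Hirano et al., 2003), matching (Abadie and Imbens, 2006), entropy balancing (Hainmueller, 2012) and stable balancing weights (Zubizarreta, 2015). The closest upper bound is that of Yu and Szepesvári (2012), who obtain the rate $n^{-\beta}+m^{-\beta}$ for kernel mean matching when $\alpha=0$ and $\beta<1/2$. Ben-Michael et al. (2021) and Arbour et al. (2025) use negative weights to reach targets outside the convex hull of the controls, and the latter penalize the negative mass. These works analyze particular procedures. We know of no earlier rate separation between signed weights and all nonnegative weights under bounded density ratios.

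**Counterfactual generation.** Luedtke and Fukumizu (2025) and Bozkurt et al. (2026) construct debiased generators, with guarantees in a divergence or kernel chosen in advance. We ask for one output that serves every admissible outcome kernel.

## 2. Preliminaries

### 2.1 Counterfactual Distributions and Their Embeddings

We observe i.i.d. controls $(X_i,Y_i)_{i\le n}$ in $\mathcal X\times\mathcal Y$ with covariate law $P$. Independently, we observe i.i.d. target covariates $(X'_j)_{j\le m}$ with law $Q$. Throughout, $n\ge m$. The counterfactual distribution is
$$\nu=\int P_{Y|X=x}\,dQ(x).$$
Under unconfoundedness, it is the law of the untreated potential outcome among the treated.

All kernels are measurable, are at most one on the diagonal, and have a separable reproducing kernel Hilbert space (RKHS). For a kernel $\ell$ on $\mathcal Y$ with RKHS $\mathcal F$, put
$$F(x)=\mathbb E[\ell(\cdot,Y)\mid X=x],\qquad \mathrm{MMD}_\ell(\hat\nu,\nu)=\Big\|\int\ell(\cdot,y)\,d(\hat\nu-\nu)(y)\Big\|_{\mathcal F}.$$
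The CME is $\int\ell(\cdot,y)\,d\nu(y)=\int F\,dQ$.

### 2.2 Smoothness Assumptions

Fix a kernel $k$ on $\mathcal X$ with RKHS $\mathcal H$. Let $Tv=\int k(\cdot,x)v(x)\,dP(x)$ act on $L_2(P)$, whose norm is $\|\cdot\|_2$. Fix $\alpha,\beta\in[0,1]$.

**Assumption 1.** The density ratio $g=dQ/dP$ satisfies $b\le g\le B$, and $g=T^\alpha u$ with $\|u\|_2\le R$.

**Assumption 2.** The function $\theta(x,x')=\langle F(x),F(x')\rangle_{\mathcal F}$ equals $(T\otimes T)^\beta\theta_0$ with $\|\theta_0\|_{L_2(P\otimes P)}\le R^2$.

**Remark.** The range conditions are Assumptions 3 and 4 of Muandet et al. (2021). The bound $g\le B$ is an addition, and is automatic when $\alpha\ge1/2$. The case $b=0$ is the usual one-sided overlap condition for effects on the treated. If $\ell(y,y')=\varphi(y)\varphi(y')$, the MMD is the error in the mean of $\varphi$. Assumption 2 then holds if $f=\mathbb E[\varphi(Y)\mid X=\cdot\,]$ equals $T^\beta u'$ with $\|u'\|_2\le R$.

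## 3. Embeddings with Limited Negative Mass

### 3.1 Risk

An *estimator* is a possibly randomized map from the data to signed measures $\hat\nu$ of total mass one. It may use $k$ and the constants of the model, but not $\ell$. Its risk is
$$\mathcal R(\hat\nu)=\sup\ \mathbb E\,\mathrm{MMD}_\ell(\hat\nu,\nu),$$
where the supremum runs over all data distributions and kernels $\ell$ satisfying Assumptions 1 and 2. The supremum is outside the expectation, so a genuine sample of size $m$ from $\nu$ would have risk at most $m^{-1/2}$.

For $\eta\in[0,1]$, let $\mathcal R^*(\eta)$ be the infimum of the risk over estimators whose negative part has mass at most $\eta$. Thus $\eta=0$ means probability distributions. The rates depend on
$$\tau=\max\{b,\ \eta,\ m^{-\alpha/(1+\alpha)}\}.$$

### 3.2 Clipped Balancing

Let $\mathcal G$ be the RKHS of $(k+1)/2$, with feature map $\phi$. Norms and inner products without subscripts are those of $\mathcal G$. Write $\mathrm{clip}_I$ for the projection onto an interval $I$.

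> **Algorithm 1 (clipped balancing).** The input is a set $A$, an interval $I$, a step size $\gamma$, a starting point $h_0\in\mathcal G$, and $N$ pairs $(X_i,X_i')$. For $i=1,\dots,N$, set
> $$w_i=1_A\,\mathrm{clip}_I(h_{i-1}),\qquad h_i=h_{i-1}+\gamma\big[1_A(X_i')\phi(X_i')-w_i(X_i)\phi(X_i)\big].$$
> The output is the functions $w_1,\dots,w_N$ and their average $\bar w$.

The state $h_i$ accumulates the imbalance, as in herding (Chen et al., 2010). Without clipping, the recursion is stochastic gradient descent for the least-squares density ratio loss of Kanamori et al. (2009).

### 3.3 The Layered Estimator

Clipping at zero causes bias wherever the noise in $h_i$ exceeds $g$. On a set where $g\approx t$, that noise has size $\sqrt{\gamma t}$, so it is harmless if $\gamma\ll t$. We therefore estimate the level sets of $g$ and balance each with its own step size.

Let $\kappa=2$ if $\alpha\le1/2$, and $\kappa=e^{\sqrt{\log m}}$ otherwise. Define
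$$t_j=B\kappa^{-j},\quad J=\min\{j\ge0:t_j\le\tau\},\quad N=\Big\lfloor\frac m{6J+6}\Big\rfloor,\quad\gamma_j=\frac{t_j}{(\kappa\log m)^2},\quad\lambda_j=\frac1{N\gamma_j}.$$

> **Algorithm 2 (layered estimator).** Set $A_0=\mathcal X$ and $h^{(0)}=0$. Perform steps 1 and 2 for $j=0,\dots,J-1$, always with unused observations, and then steps 3 and 4.
>
> 1. *Split.* Run Algorithm 1 on $(A_j,[-2B,2B],\gamma_j,h^{(j)})$ with $N$ pairs, obtaining $\bar w^{(j)}$. Put $A_{j+1}=\{x\in A_j:\bar w^{(j)}(x)\le t_{j+1}/2\}$.
> 2. *Refit.* If $\alpha\le1/2$, put $h^{(j+1)}=0$. Otherwise let $V$ be the span of $k(\cdot,x)$ over $M_j=\lceil t_j^{-1/\alpha}\rceil$ control covariates. With $N$ further control covariates $\tilde x_i$, define
> $$\hat{\mathcal A}(y)=\min_{v\in\mathcal G}\Big\{\frac1N\sum_i1_{A_j}(\tilde x_i)\big(y(\tilde x_i)-v(\tilde x_i)\big)^2+\lambda_{j+1}\|v\|^2\Big\}.$$
> Let $h^{(j+1)}$ be the least-norm minimizer of $\hat{\mathcal A}(\bar w^{(j)}-h)$ over $h\in V$ with $\|h\|\le2R$.
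> 3. *Weight.* Put $D_j=A_j\setminus A_{j+1}$ for $j<J$, and $D_J=A_J$. On one common unused block of $N_0=\lfloor m/2\rfloor$ pairs, run Algorithm 1 on $(D_j,[-\eta,2B],\gamma_j,h^{(j)})$ for each $j\le J$. Let $W_i$ be the sum of the $i$-th outputs of these runs, and put $\tilde\nu=N_0^{-1}\sum_iW_i(X_i)\delta_{Y_i}$.
> 4. *Normalize.* If $\tilde\nu$ has mass above one, divide by that mass. Otherwise add the missing mass at $Y_1$.

The layers $D_j$ are disjoint, so $-\eta\le W_i\le2B$. The output therefore has negative mass at most $\eta$. Its weights use neither the outcomes nor $\beta$.

## 4. Convergence Analysis

The constants $c,C,m_0$ below depend only on $\alpha,\beta,B,R$, and we assume $m\ge m_0$.

### 4.1 Signed Weights

Let $\hat\mu=m^{-1}\sum_j\phi(X_j')$, $h_0=0$, and $h_i=h_{i-1}+\frac18[\hat\mu-h_{i-1}(X_i)\phi(X_i)]$. Define $\hat\nu_\pm$ as $n^{-1}\sum_{i\le n}h_{i-1}(X_i)\delta_{Y_i}$, plus the multiple of $\delta_{Y_1}$ that makes the total mass one.

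**Theorem 1 (Signed benchmark).** For every kernel $k$,
$$\mathcal R(\hat\nu_\pm)\le C\big(m^{-1/2}+n^{-(\alpha+\beta)}\big).$$

### 4.2 Limited Negative Mass

**Theorem 2 (Lower bound).** Let $k(x,x')=\exp(-\|x-x'\|_{\ell_2}^2/2)$ on the unit sphere of the sequence space $\ell_2$. Suppose $b\le1/2$, $B\ge2$ and $R\ge41$.

(a) If $\mathcal Y=[0,1]$, then
$$\mathcal R^*(\eta)\ge c\Big(m^{-1/2}+\frac{(m\tau)^{-(\alpha+\beta)}}{\log^7n}\Big).$$

(b) Let $\mathcal Y=\{\pm1\}$ and fix $\ell(y,y')=yy'$. The same lower bound holds for the worst-case value of $\mathbb E|\sum_iw_iY_i-\int y\,d\nu|$, for all weights computed from the covariates that satisfy $\sum_iw_i^-\le\eta$.

Both statements remain true if $P$ is known.

**Theorem 3 (Upper bound).** Let $k$ be any kernel and $\beta'=\min\{\beta,1/2\}$. The output of Algorithm 2 satisfies
$$\mathcal R(\hat\nu)\le Cm^{-1/2}+\Gamma_m\,(m\tau)^{-(\alpha+\beta')}$$
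in each of the following cases:

(i) $\alpha\le1/2$ and $b,\eta\in[0,1]$, with $\Gamma_m=C\log^4m$;

(ii) $\alpha>1/2$ and $b=\eta=0$, with $\Gamma_m=e^{C\sqrt{\log m}}$.

Since $m\tau\ge m^{1/(1+\alpha)}$, we have $(m\tau)^{-(\alpha+1/2)}\le m^{-1/2}$. Capping $\beta$ therefore does not affect the exponent, and the two bounds match.

**Corollary 4 (Optimal rates).** In the setting of Theorem 2(a), let $n$ be at most polynomial in $m$. If $b=0$, then for all $\alpha,\beta\in[0,1]$,
$$\mathcal R^*(0)=m^{-\min\{1/2,\ (\alpha+\beta)/(1+\alpha)\}+o(1)}.$$
If $\alpha\le1/2$, then $\mathcal R^*(\eta)$ equals $m^{-1/2}+(m\tau)^{-(\alpha+\beta)}$ up to logarithmic factors, uniformly in $b\le1/2$ and $\eta\le1$.

**Remark.** The table lists exponents of $1/m$ for $n=m$ and $b=0$.

| $(\alpha,\beta)$ | Bound of Muandet et al. | Optimal for distributions | Signed weights |
|---|---|---|---|
| $(1/2,\,0)$ | $1/6$ | $1/3$ | $1/2$ |
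| $(1/4,\,1/4)$ | $1/8$ | $2/5$ | $1/2$ |
| $(1/2,\,1/2)$ | $1/4$ | $1/2$ | $1/2$ |

- Signed weights reach the exponent $1/2$ when $\alpha+\beta\ge1/2$. Distributions reach it exactly when $\alpha/2+\beta\ge1/2$. Nonnegativity thus halves the contribution of the density ratio's smoothness.
- Between these thresholds, and for $\alpha\le1/2$, the negative mass that is necessary and sufficient for the parametric rate is $m^{1/(2\alpha+2\beta)-1}$, up to logarithms.
- A lower bound on $g$ does not remove the separation when controls are plentiful. Take $b=1/2$, $0<\alpha+\beta<1/2$ and $n=\lceil m^{1/(2\alpha+2\beta)}\rceil$. Signed weights attain $m^{-1/2}$, while distributions attain only $m^{-(\alpha+\beta)+o(1)}$.

## 5. Applications to Weighting and Sampling

### 5.1 Weighting and Matching

Theorem 2(b) covers every rule that computes nonnegative weights from covariates and treatment labels. This includes inverse propensity weighting with an arbitrary propensity estimator, matching, entropy balancing and kernel mean matching. Taking $\alpha=0$ shows that the term $m^{-\beta}$ of Yu and Szepesvári (2012) is unavoidable for such rules, up to logarithms. Theorem 1 shows that signed weights avoid it.

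### 5.2 Sampling from Counterfactual Distributions

If $\ell$ is fixed in advance, positivity costs nothing. Projecting an estimated CME onto the closed convex hull of the points $\ell(\cdot,y)$ cannot increase its error. The resulting distribution, however, is tailored to $\ell$.

Theorem 2(a) shows that no generator retains the signed rate for every admissible $\ell$, even if it uses the outcomes and creates new ones. This limits what a released synthetic counterfactual data set can achieve. Resampling $m$ outcomes from Algorithm 2 with $b=\eta=0$ adds at most $m^{-1/2}$ to the risk, and so attains the optimal exponent.

### 5.3 Covariates of Fixed Dimension

Let $P$ be uniform on the $d$-dimensional torus, $\mathcal Y=[0,1]$ and $m=n$. For $r,s>0$, consider the supremum of $\mathbb E|\int\varphi\,d(\hat\nu-\nu)|$ over data distributions and functions $\varphi$ such that
$$\|g\|_{C^r}\le R,\qquad|\varphi|\le1,\qquad\|\mathbb E[\varphi(Y)\mid X=\cdot\,]\|_{C^s}\le R.$$
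Here $R$ is sufficiently large, and constants depend on $d,r,s,R$.

**Theorem 5.** Signed weights attain the rate $n^{-1/2}$ if $r+s>d/2$. Nonnegative weights attain it if $r+2s>d$. If $r+2s+8r/d<d$, then for large $n$ every estimator that returns a probability distribution has risk at least
$$\frac{c\,n^{-\rho}}{\log^{5/2}n},\qquad\rho=\frac{d(r+s+2)+6r}{(d+4)(d+r)}<\frac12 .$$
The lower bound also holds for nonnegative covariate-based weights with a binary outcome.

The first and third conditions can hold together exactly when $d\ge9$. An example is $(d,r,s)=(20,9,2)$.

## 6. Discussion

Estimating a counterfactual embedding and producing a counterfactual population have different optimal rates. The negative weights that an embedding permits account for the difference.

Several points remain open. We have not identified the subpolynomial factors, or the dependence on $b$ and $\eta$ when $\alpha>1/2$. Algorithm 2 needs to know $\alpha$. Corollary 4 gives the worst case over kernels, and particular kernels can be easier. In Theorem 5, the necessary and sufficient values of $s$ differ by $4r/d$.

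## Appendix A. Preliminaries to the Proofs

### A.1 Basic Inequalities

Let $Sv=\int\phi\,v\,dP$ and $\Sigma_A=\int_A\phi\otimes\phi\,dP$. Then $\langle h,Sv\rangle=\int hv\,dP$, $\|Sv\|\le\|v\|_2$ and $\Sigma_Ah=S(1_Ah)$. Also $\mathcal H\subset\mathcal G$, with $\|h\|^2\le2\|h\|_{\mathcal H}^2$. Since $\|T\|\le1$, both assumptions persist when $\alpha$ or $\beta$ is decreased. Define
$$\mathcal A_{A,\lambda}(y)=\min_{v\in\mathcal G}\big\{\|1_A(y-v)\|_2^2+\lambda\|v\|^2\big\},\qquad[v]_\lambda^2=\|v\|_2^2+\lambda^{-1}\|Sv\|^2 .$$

If $\alpha\le1/2$, taking for $v$ the part of $g$ with eigenvalues of $T$ at least $\lambda$ gives
$$\mathcal A_{A,\lambda}(g)\le2R^2\lambda^{2\alpha}.\tag{1}$$

Assumption 2 gives $\|\int Fv\,dP\|_{\mathcal F}^2=\langle\theta_0,T^\beta v\otimes T^\beta v\rangle_{L_2(P\otimes P)}\le R^2\|T^\beta v\|_2^2$. Moreover, $2\|Sv\|^2=\|T^{1/2}v\|_2^2+(\int v\,dP)^2$. If $\beta\le1/2$, the inequality $x^{2\beta}\le1+x$ therefore yields
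$$\Big\|\int Fv\,dP\Big\|_{\mathcal F}\le C\lambda^\beta[v]_\lambda.\tag{2}$$
This also holds for $\ell\equiv1$, because $|\int v\,dP|\le\min\{\|v\|_2,\sqrt2\|Sv\|\}$.

Let $0\preceq\Sigma\preceq1$, $\gamma\le1$, $\lambda=1/(N\gamma)$, and $\Psi_l=\gamma\sum_{0\le j<l}(1-\gamma\Sigma)^j$ for $l\le N$. We have $\Sigma\Psi_l\preceq1$ and $\Psi_l\preceq\lambda^{-1}$. Spectral calculus gives
$$\gamma\sum_{j\ge0}\Sigma(1-\gamma\Sigma)^{2j}\preceq1,\qquad\Psi_l\Sigma\Psi_l\preceq2(\Sigma+\lambda)^{-1}.\tag{3}$$

Suppose a random $\xi\in\mathcal G$ satisfies $\mathbb E\langle p,\xi\rangle^2\le\sigma^2\langle p,(\Sigma_G+\lambda)^{-1}p\rangle$ for all $p$. Then
$$\mathbb E\Big\|\int_GF\xi\,dP\Big\|_{\mathcal F}^2\le\sigma^2.\tag{4}$$
Indeed, for scalar $f$, the element $p=S(1_Gf)$ satisfies $\langle p,h\rangle^2\le\|f\|_2^2\langle h,\Sigma_Gh\rangle$ for all $h$. Hence $\langle p,(\Sigma_G+\lambda)^{-1}p\rangle\le\|f\|_2^2$. Summing over the coordinates of $F$ proves (4).

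We use two known concentration inequalities.

- A real martingale started at zero, with increments bounded by $a$ and predictable variation at most $\sigma^2$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2\sigma^2+2ax/3))$ (Freedman, 1975).
- Let $\hat\Sigma$ be the empirical version of the second moment operator $\Sigma$ of $N$ i.i.d. vectors of norm at most one. There is an absolute constant $c_0$ such that, if $c_0N^{-1}\log(N/\delta)\le\lambda_*\le1$, then with probability at least $1-\delta$,
$$\tfrac12(\Sigma+\lambda_*)\preceq\hat\Sigma+\lambda_*\preceq2(\Sigma+\lambda_*).\tag{5}$$
This is a consequence of the operator Bernstein inequality (Rudi et al., 2015). The usual side condition $\lambda_*\le\|\Sigma\|$ is removed by appending a constant coordinate to the vectors.

### A.2 Lemmas

The first lemma splits the weights into the truth, a noise term that clipping does not affect, and a small remainder. The use of an auxiliary noise recursion follows Bach and Moulines (2013). The use of a monotone link in an energy argument follows Kakade et al. (2011).

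**Lemma 6.** Run Algorithm 1 with $N\le m$, $\|h_0\|\le2R$, $[0,B]\subset I\subset[-2B,2B]$ and $\gamma=t/(\kappa\log m)^2$, where $0<t\le B$ and $\kappa\ge2$. Put $\lambda=1/(N\gamma)$ and $t'=t/(8\kappa)$. Let $A=G\cup E$ be a partition such that $g\le t$ and $[g-t',g+t']\subset I$ on $G$. Then $\bar w=1_Ag+\bar\zeta+\bar\delta$, where:

(a) $|\bar\zeta|\le t'$ and $\bar\zeta=1_G\bar\xi-\bar\pi$, with $\mathbb E\|\bar\pi\|_2^2\le m^{-10}$ and
$$\mathbb E\langle p,\bar\xi\rangle^2\le\frac{Ct}N\langle p,(\Sigma_G+\lambda)^{-1}p\rangle\quad\text{for all }p\in\mathcal G;$$

(b) $\mathbb E[\bar\delta]_\lambda^2\le CU$, with $U=\mathcal A_{A,\lambda}(g-h_0)+\gamma Q(E)+\gamma tP(E)+m^{-1}$.

*Proof.* **The noise.** Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ pairs. Starting from $\xi_0=0$, define
$$\zeta_i=1_G\,\mathrm{clip}_{[-t',t']}(\xi_{i-1}),\quad z_i=1_Ag+\zeta_i,\quad\pi_i=1_G\xi_{i-1}-\zeta_i,\quad\delta_i=w_i-z_i,$$
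$$\epsilon_i=1_G(X_i')\phi(X_i')-(1_Gz_i)(X_i)\phi(X_i)+S\zeta_i,\qquad\xi_i=(1-\gamma\Sigma_G)\xi_{i-1}+\gamma\epsilon_i.$$
Bars denote averages over $i=1,\dots,N$, with $\bar\xi=N^{-1}\sum_i\xi_{i-1}$. Put $c_1=1+4B$. Since $|z_i|\le2t$ on $G$,
$$\mathbb E_{i-1}\epsilon_i=0,\qquad\|\epsilon_i\|\le c_1,\qquad\mathbb E_{i-1}\langle p,\epsilon_i\rangle^2\le\int_G(g+z_i^2)p^2\,dP\le c_1t\langle p,\Sigma_Gp\rangle.$$

For fixed $i$ and $x$, the value $\xi_i(x)=\gamma\sum_{j\le i}\langle(1-\gamma\Sigma_G)^{i-j}\phi(x),\epsilon_j\rangle$ is a sum of martingale differences bounded by $c_1\gamma$. By (3), its predictable variation is at most $c_1\gamma t$. Hence
$$\mathbb E\,\xi_i(x)^2\le c_1\gamma t,\qquad\Pr(|\xi_i(x)|>t')\le2e^{-\log^2m/(192c_1)}\le m^{-12}.\tag{6}$$
Since $\|\xi_i\|\le c_1\gamma N\le m$, we get $\mathbb E\|\pi_i\|_2^2\le m^{-10}$. Finally, $\bar\xi=N^{-1}\sum_j\Psi_{N-j}\epsilon_j$, so (3) completes the proof of (a).

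**The remainder.** Let $v$ attain $\mathcal A_{A,\lambda}(g-h_0)$, and put $e_i=h_i-h_0-v-\xi_i$. Subtracting the two recursions gives $e_i=e_{i-1}+\gamma d_i$, where
$$d_i=1_E(X_i')\phi(X_i')-(1_Eg)(X_i)\phi(X_i)-\delta_i(X_i)\phi(X_i)+S\pi_i.$$
Therefore
$$\mathbb E_{i-1}d_i=S(\pi_i-\delta_i),\qquad\mathbb E_{i-1}\|d_i\|^2\le4\big[(1+B)Q(E)+\|\delta_i\|_2^2+\|\pi_i\|_2^2\big].\tag{7}$$

On $A$ we have $z_i\in I$, and $w_i$ is the projection of $h_{i-1}$ onto $I$. Thus $(h_{i-1}-z_i)\delta_i\ge\delta_i^2$ on $A$, while $\delta_i=0$ elsewhere. On $A$ we also have $h_{i-1}-z_i=e_{i-1}+r_i$, with
$$r_i=1_A(h_0+v-g)+1_E\xi_{i-1}+\pi_i.$$
It follows that $2\int e_{i-1}\delta_i\,dP\ge\|\delta_i\|_2^2-\|r_i\|_2^2$. By (6),
$$\mathbb E\|r_i\|_2^2\le3\big[\|1_A(h_0+v-g)\|_2^2+c_1\gamma tP(E)+m^{-10}\big].$$

Since $\|v\|^2\le\|g-h_0\|_2^2/\lambda\le Cm$, we have $\|e_i\|\le Cm$. Hence $\mathbb E\int e_{i-1}\pi_i\,dP\le Cm^{-4}$. Expanding $\|e_i\|^2$ and using $\gamma\le1/8$ now gives
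$$\mathbb E\|e_i\|^2\le\mathbb E\|e_{i-1}\|^2-\frac\gamma2\mathbb E\|\delta_i\|_2^2+C\gamma U.$$
Sum over $i$ and multiply by $\lambda$. As $\lambda\|e_0\|^2\le U$, we obtain
$$\lambda\,\mathbb E\|e_N\|^2+\frac1{2N}\sum_i\mathbb E\|\delta_i\|_2^2\le CU.\tag{8}$$
This bounds $\mathbb E\|\bar\delta\|_2^2$.

Summing the recursion for $e_i$ gives
$$S\bar\delta=S\bar\pi-\lambda(e_N-e_0)+\frac1N\sum_i(d_i-\mathbb E_{i-1}d_i).$$
By (7) and (8),
$$\lambda^{-1}\mathbb E\|S\bar\delta\|^2\le3\Big[m^{-9}+\lambda\mathbb E\|e_N-e_0\|^2+\frac\gamma N\sum_i\mathbb E\|d_i\|^2\Big]\le CU.\qquad\blacksquare$$

**Lemma 7.** Let $\alpha>1/2$, and condition on the stages of Algorithm 2 before stage $j<J$. Decompose $\bar w^{(j)}$ by Lemma 6 with $G=A_j\cap\{g\le t_j\}$. Then
$$\mathbb E\,\mathcal A_{A_j,\lambda_{j+1}}(g-h^{(j+1)})\le C\Big[\mathbb E\|\bar\delta\|_2^2+\lambda_{j+1}M_j^{1-2\alpha}+\frac{t_jM_j+\log^2m}N\Big].$$

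*Proof.* Write $M=M_j$ and $h=h^{(j+1)}$. Take the version of $g$ in $\mathcal H$, for which $\|g\|\le2R$.

**Approximation.** Splitting the spectrum of $T$ at $1/M$ gives $g=Tu_1+g_2$, with $\|u_1\|_2\le RM^{1-\alpha}$ and $\|g_2\|_{\mathcal H}\le RM^{1/2-\alpha}$. The average of $u_1(x)k(\cdot,x)$ over the $M$ points defining $V$ estimates $Tu_1$ with mean squared $\mathcal H$-error at most $\|u_1\|_2^2/M$. So the orthogonal projection $v^*$ of $g$ onto $V$ in $\mathcal G$ satisfies $\|v^*\|\le2R$ and $\mathbb E\|g-v^*\|^2\le CM^{1-2\alpha}$.

**Empirical error.** Let $\|y\|_N^2=N^{-1}\sum_i1_{A_j}(\tilde x_i)y(\tilde x_i)^2$. The functional $\hat{\mathcal A}$ is a squared Euclidean norm on vectors of values at the points $\tilde x_i\in A_j$. It satisfies $\hat{\mathcal A}(y)\le\|y\|_N^2$, and $\hat{\mathcal A}(y)\le\lambda_{j+1}\|y\|^2$ for $y\in\mathcal G$.

Let $\Pi$ be the orthogonal projection onto $V$ for this norm. Then $h$ is the projection of $\Pi\bar w^{(j)}$ onto a convex set containing $v^*$. Hence $\hat{\mathcal A}(h-v^*)\le\hat{\mathcal A}(\Pi(\bar w^{(j)}-v^*))$, and
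$$\hat{\mathcal A}(g-h)\le C\big[\lambda_{j+1}\|g-v^*\|^2+\|\bar\delta-\bar\pi\|_N^2+\hat{\mathcal A}(\Pi(1_G\bar\xi))\big].$$
The points $\tilde x_i$ are independent of the run, so the middle term has expectation at most $2\mathbb E\|\bar\delta\|_2^2+2m^{-10}$.

Put $\lambda_*=\log^2m/N\le B\lambda_j$. With probability at least $1-2m^{-2}$, the points $\tilde x_i$ satisfy (5) for both $\Sigma_G$ and $\Sigma_{A_j}$. The last term above is a sum of at most $M$ squares $\langle p,\bar\xi\rangle^2$. Each $p$ is independent of the run and satisfies $\langle p,y\rangle^2\le\|1_Gy\|_N^2$ for all $y\in\mathcal G$. On the event (5), this implies $\langle p,(\Sigma_G+\lambda_j)^{-1}p\rangle\le2B$. By Lemma 6(a), the last term then has conditional expectation at most $Ct_jM/N$.

**Population error.** Put $y=g-h$, so that $\|y\|\le4R$. The minimizer $v=(\hat\Sigma_{A_j}+\lambda_{j+1})^{-1}\hat\Sigma_{A_j}y$ in $\hat{\mathcal A}(y)$ satisfies $\|y-v\|\le\|y\|$. Thus (5) gives
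$$\mathcal A_{A_j,\lambda_{j+1}}(y)\le2\hat{\mathcal A}(y)+32R^2\lambda_*.$$
Off the event (5), the left side is at most $16R^2$. ∎

The last lemma reduces arbitrary estimators to weighting estimators. Fix $P$ and a prior on pairs $(g,f)$ in the model, with $|f|\le1$. Put $\psi=\int fg\,dP$. Given $(g,f)$ and the covariates, let $Z_i\in\{\pm1\}$ be independent with means $f(X_i)$.

Call $w\in\mathbb R^n$ *blind* if it is a function of the covariates and independent randomness, with $\sum_iw_i^-\le\eta$ and $\sum_i|w_i|\le4$. Define $\mathcal B(w)=\mathbb E|\sum_iw_iZ_i-\psi|$ and $\bar f(x)=\mathbb E[f(x)\mid X_1',\dots,X_m']$. The control covariates are independent of $(g,f)$ and the targets, so
$$\mathcal B(w)\ge\mathbb E\sum_iw_i\bar f(X_i)-\mathbb E\psi.\tag{9}$$

**Lemma 8.** Let $\mathcal B^*$ be the infimum of $\mathcal B(w)$ over blind weights.

(a) If $\mathcal Y=[0,1]$, every estimator with negative mass at most $\eta$ has risk at least $\mathcal B^*$.

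(b) If the model allows $f\equiv1$, all weights as in Theorem 2(b) have worst-case error at least $\mathcal B^*/5$.

*Proof.* (a) Choose $2D$ points of $\mathcal Y$, with $D\ge n$. Let $\varphi$ equal $+1$ on a uniformly random half of them, $-1$ on the other half, and zero elsewhere. Draw $Y_i$ uniformly from $\{\varphi=Z_i\}$. Then $\varphi(Y)$ has regression function $f$, and $\int\varphi\,d\nu=\psi$. Taking $\ell=\varphi\otimes\varphi$, the risk is at least $\mathbb E|\int\varphi\,d\hat\nu-\psi|$.

Draw the $Y_i$ without replacement instead. This changes the joint law by at most $n^2/D$ in total variation, and the loss is at most $4$. By symmetry, $(Y_1,\dots,Y_n)$ is now uniform over tuples of distinct points, independently of $g$, $f$, the covariates and the $Z_i$. Hence the weights $w_i=\hat\nu(\{Y_i\})$ are blind.

Given everything except $\varphi$, its mean at any unobserved point is at most $n/D$ in absolute value. By Jensen's inequality, the risk is at least $\mathcal B(w)-3n/D-4n^2/D$. Let $D\to\infty$.

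(b) Replace $w$ by zero whenever $\sum_i|w_i|>4$, which makes it blind. On that event $\sum_iw_i>2$, so the estimate changes by at most $\sum_iw_i+2\le4|\sum_iw_i-1|$. The expectation of $|\sum_iw_i-1|$ is the error at $f\equiv1$. The worst-case error therefore grows by a factor of at most five. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 1

We may assume $\alpha,\beta\le1/2$. Put $\gamma=1/8$, $\lambda=1/(n\gamma)$ and $\Sigma=\Sigma_{\mathcal X}$. Define $\xi_0=0$ and
$$\xi_i=\xi_{i-1}+\gamma[\hat\mu-(g+\xi_{i-1})(X_i)\phi(X_i)].$$
Let $v$ attain $\mathcal A_{\mathcal X,\lambda}(g)$, and set $e_i=h_i-v-\xi_i$ and $\delta_i=e_{i-1}+v-g$. Then
$$h_{i-1}=g+\xi_{i-1}+\delta_i,\qquad e_i=e_{i-1}-\gamma\delta_i(X_i)\phi(X_i).$$
The remainder computation in Lemma 6 applies with $E=\emptyset$, $\pi_i=0$ and $r_i=v-g$. The term $m^{-1}$, which came from $\pi_i$, is absent. With (1), it gives
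$$\mathbb E[\bar\delta]_\lambda^2+\frac1n\sum_i\mathbb E\|\delta_i\|_2^2\le C\lambda^{2\alpha}.$$

Put $\Delta=\hat\mu-Sg$ and $\epsilon_i=S(g+\xi_{i-1})-(g+\xi_{i-1})(X_i)\phi(X_i)$. Given the targets, the $\epsilon_i$ are martingale differences, and
$$\xi_i=\Psi_i\Delta+\gamma\sum_{j\le i}(1-\gamma\Sigma)^{i-j}\epsilon_j.$$
Let $\sigma^2=\sup_{i\le n,\,x}\mathbb E\xi_i(x)^2$, which is finite. For every $p$,
$$\mathbb E\langle p,\Delta\rangle^2\le\frac Bm\langle p,\Sigma p\rangle,\qquad\mathbb E\langle p,\epsilon_i\rangle^2\le2(B^2+\sigma^2)\langle p,\Sigma p\rangle.$$
By (3), $\sigma^2\le2B\gamma n/m+2\gamma(B^2+\sigma^2)$, so $\sigma^2\le Cn/m$. Using (3) again, $\bar\xi$ satisfies the hypothesis of (4) with constant $C/m$.

Before normalization, the error of the embedding is
$$\frac1n\sum_i\Big[h_{i-1}(X_i)\ell(\cdot,Y_i)-\int Fh_{i-1}\,dP\Big]+\int F\bar\xi\,dP+\int F\bar\delta\,dP.$$
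The first term is a martingale average, with second moment at most $n^{-2}\sum_i\mathbb E\|h_{i-1}\|_2^2\le C/m$. The second has second moment at most $C/m$ by (4). The third has expected norm at most $C\lambda^{\alpha+\beta}$ by (2). The same bounds with $\ell\equiv1$ control the normalization. ∎

### B.2 Proof of Theorem 2

We construct a prior under which $\psi$ is negative, although the posterior mean of $f$ is nonnegative at every control with high probability.

**The covariates.** Put
$$K=\lceil6\log n\rceil,\qquad q=4608K^3,\qquad M=\lceil m\tau\rceil,\qquad\mu=\frac1{6Mq}.$$
Take orthonormal vectors $x_0$ and $e_{a,l}$ for $a\le M$ and $l\le q$. Cube $a$ consists of the points $q^{-1/2}\sum_lz_le_{a,l}$ with $z\in\{\pm1\}^q$. Let $\Omega$ be the union of the cubes. Let $P$ give mass $1/2$ to $x_0$ and spread the rest uniformly over $\Omega$.

On the sphere, $k(x,x')=\exp(\langle x,x'\rangle_{\ell_2}-1)$. The function equal to $z_l$ on cube $a$ and zero elsewhere is therefore an eigenfunction of $T$, with eigenvalue
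$$\frac{\cosh^{q-1}(1/q)\sinh(1/q)}{2eM}\ge\mu.$$
The span of $1_{\{x_0\}}$ and $1_\Omega$ is also invariant. On it, $T$ has the matrix $\frac12\begin{pmatrix}1&e^{-1}\\e^{-1}&k_0\end{pmatrix}$ for some $k_0\in[e^{-1},1]$. Its determinant exceeds $1/20$ and its trace is at most one, so both eigenvalues exceed $1/20$.

**The prior.** Independently for each cube, draw $(l_a,\sigma_a)$ uniformly from $\{1,\dots,q\}\times\{\pm1\}$. Let $\chi=\sigma_az_{l_a}$ on cube $a$, and $\chi(x_0)=0$. With $t=\min\{2\tau,1\}$ and $\varepsilon=\mu^\alpha/(2Kt)$, define
$$g=(2-t)1_{\{x_0\}}+t(1_\Omega+\varepsilon\chi),\qquad f=\frac{\mu^\beta}2\Big(\frac\varepsilon{16}1_\Omega-\chi\Big).$$
Since $\mu^\alpha\le(m\tau)^{-\alpha}\le\tau\le t$, we have $K\varepsilon\le1/2$. Thus $g$ is a density with $b\le g\le2$, and $|f|\le1$. The eigenvalue bounds give $\|T^{-\alpha}g\|_2\le41$, $\|T^{-\beta}f\|_2\le21$ and $\|T^{-\beta}1\|_2\le20$. The prior is therefore supported in the model, and
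$$\psi=-\tfrac{15}{64}\,\mu^\beta t\varepsilon.$$

**The posterior.** Each cube has $Q$-mass $t/(2M)\le1/m$. Except with probability $M/K!\le n^{-5}$, no cube contains more than $K$ targets. In that case, the likelihood of $(l,\sigma)$ in a cube is proportional to a product over its targets,
$$\prod_j(1+\varepsilon\sigma z^{(j)}_l)\in[1-K\varepsilon,\ 1+2K\varepsilon].$$
On that cube, the posterior mean of $\chi$ is consequently $\bar\chi=\sum_lp_lz_l$ with $|p_l|\le3K\varepsilon/q$.

The controls are independent of the targets, and their signs are uniform. Hoeffding's inequality gives
$$\Pr\big(|\bar\chi(X_i)|>\varepsilon/16\ \big|\ X_1',\dots,X_m'\big)\le2e^{-q/(4608K^2)}\le2n^{-6}.$$
So with probability at least $1-3n^{-5}$, we have $0\le\bar f(X_i)\le\mu^\beta\varepsilon/16$ for every $i$.

**The bound.** Since $\eta\le t$, inequality (9) gives, for all blind weights,
$$\mathcal B(w)\ge\Big(\frac{15}{64}-\frac1{16}\Big)\mu^\beta t\varepsilon-12n^{-5}=\frac{11\mu^{\alpha+\beta}}{128K}-12n^{-5}\ge\frac{c\,(m\tau)^{-(\alpha+\beta)}}{\log^7n}.$$
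Lemma 8 transfers this bound to both parts of the theorem.

For the term $m^{-1/2}$, take $f=1_\Omega$ and $g=1\pm\delta(1_\Omega-1_{\{x_0\}})$ with $\delta=m^{-1/2}/4$. Both pairs lie in the model. Their values of $\psi$ differ by $\delta$, and the Kullback–Leibler divergence between the two data laws is at most $3m\delta^2=3/16$. Le Cam's two-point bound completes the proof. ∎

### B.3 Proof of Theorem 3

We may assume $\beta\le1/2$. Since $\tau\ge m^{-1/2}$, we have $J\le C\log m/\log\kappa$ and $N\ge cm/\log m$. In case (ii), $M_j\le m^{2/3}+1\le N$, so there are enough observations. In both cases $m^{-1}\le(m\tau)^{-2\alpha}$. Since $t_J\ge\tau/\kappa$,
$$\lambda_j\le\lambda_J\le\frac{C\kappa^3\log^3m}{m\tau}.\tag{10}$$

**Accuracy of the layers.** Define
$$E_j=A_j\cap\{g>t_j\},\qquad E_j'=D_j\cap\{g<t_{j+1}/4\},$$
and note that $E_0=\emptyset$. Conditionally on the earlier stages, apply Lemma 6 to the splitting run at stage $j<J$, with $E=E_j$. Write $\bar\delta^{(j)}$ for its remainder, and put
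$$a_j=\mathbb E\|\bar\delta^{(j)}\|_2^2,\qquad a_{-1}=0,\qquad\mathcal A_j=\mathbb E\,\mathcal A_{A_j,\lambda_j}(g-h^{(j)}).$$

The noise term of this run is at most $t_{j+1}/8$ in absolute value. On $E_{j+1}$ we have $\bar w^{(j)}\le t_{j+1}/2$, so $|\bar\delta^{(j)}|\ge3g/8$. On $E_j'$ we have $\bar w^{(j)}>t_{j+1}/2$, so $\bar\delta^{(j)}\ge t_{j+1}/8$. Therefore
$$t_{j+1}\,\mathbb EQ(E_{j+1})\le8a_j,\qquad t_{j+1}^2\,\mathbb EP(E_j')\le64a_j.\tag{11}$$
As $t_jP(E_j)\le Q(E_j)$, Lemma 6(b) gives
$$a_j\le C\big(\mathcal A_j+a_{j-1}/\log^2m+m^{-1}\big).\tag{12}$$

In case (i), (1) gives $\mathcal A_j\le C\lambda_J^{2\alpha}$. For large $m$, the coefficient of $a_{j-1}$ in (12) is at most $1/2$. Hence $a_j\le C\lambda_J^{2\alpha}$ for every $j$.

In case (ii), $\tau^{1-1/\alpha}/m=\tau^2=(m\tau)^{-2\alpha}$. For $j<J$ we have $t_j>\tau$, so
$$\lambda_{j+1}M_j^{1-2\alpha}+\frac{t_jM_j+\log^2m}N\le\frac{C\kappa^3\log^2m\ \tau^{1-1/\alpha}}N\le C\kappa^3\tau^2\log^3m.$$
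The quantity $\mathcal A_0\le\lambda_0\|g\|^2$ obeys the same bound. Since $A_{j+1}\subset A_j$, Lemma 7 and (12) give
$$a_j,\ \mathcal A_j\le C^{J+1}\kappa^3\tau^2\log^3m,\qquad\text{where }J\le C\sqrt{\log m}.$$

Let $\Gamma=C\log^3m$ in case (i), and $\Gamma=e^{C\sqrt{\log m}}$ in case (ii). Together with (10), we have shown
$$\lambda_j\le\frac\Gamma{m\tau},\qquad a_j,\ \mathcal A_j\le\Gamma(m\tau)^{-2\alpha}.\tag{13}$$

**The weighting runs.** Condition on steps 1 and 2, and apply Lemma 6 to the run on $D_j$. Its parameter $\lambda=1/(N_0\gamma_j)$ is at most $\lambda_j$, and $D_j\subset A_j$. So its approximation term has expectation at most $\mathcal A_j$. We choose $E$ as follows.

- For $j<J$, take $E=D_j\cap(E_j\cup E_j')$. On its complement in $D_j$ we have $t_{j+1}/4\le g\le t_j$, so the lemma applies. By (11), $\gamma_j\mathbb E[Q(E)+t_jP(E)]\le16a_{j-1}+128a_j$.
- For $j=J$ and $\tau=\max\{b,\eta\}$, take $E=E_J$. The lemma applies because $g+\eta\ge\tau\ge t_J$. The same expectation is at most $16a_{J-1}$.
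- For $j=J$ otherwise, take $E=D_J$. The expectation is at most $8a_{J-1}+2\tau^2$, and here $\tau=(m\tau)^{-\alpha}$.

By (13), every run has $\mathbb E[\bar\delta]_\lambda^2\le C\Gamma(m\tau)^{-2\alpha}$. By (2), (4) and Lemma 6(a), its average output satisfies
$$\mathbb E\Big\|\int F\,(\bar w-1_{D_j}g)\,dP\Big\|_{\mathcal F}\le C\sqrt{t_j/m}+C\Gamma(m\tau)^{-(\alpha+\beta)}.$$

**Conclusion.** Sum over the $J+1$ layers, using $\sum_j\sqrt{t_j}\le C$. The remaining error is the martingale average
$$\frac1{N_0}\sum_i\Big[W_i(X_i)\ell(\cdot,Y_i)-\int FW_i\,dP\Big],$$
whose expected norm is at most $2B/\sqrt{N_0}$. This proves the stated bound for $\tilde\nu$. With $\ell\equiv1$, it also bounds $\mathbb E|\tilde\nu(\mathcal Y)-1|$. Step 4 changes the measure by at most $3|\tilde\nu(\mathcal Y)-1|$ in variation norm, which completes the proof. ∎

## Appendix C. Proof of Theorem 5

**Upper bounds.** Take the kernel on the torus with Fourier coefficients proportional to $(1+|j|^2)^{-\omega}$, where $\omega>d/2$. The range of $T^\alpha$ is the Sobolev space of order $2\omega\alpha$. The space $C^r$ embeds in it when $r>2\omega\alpha$. With $\omega$ close to $d/2$, the assumptions therefore hold for any given $\alpha<r/d$ and $\beta<s/d$ in $(0,1]$. Theorems 1 and 3 give the two claims.

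The lower bound combines two classical ideas: the second-order barrier for positive smoothers (Korovkin, 1960), and priors built by polynomial duality (Lepski et al., 1999).

**The amplitudes.** Put $K=\lceil6\log n\rceil$ and $h=n^{-1/(d+r)}$, and define $u$ by $u^{d+4}=h^{d+r-2s}$. Then $u\to0$, and
$$nu^d\ge1,\qquad nh^{2s}u^{d+4}=1,\qquad h^{r+s}u^2=n^{-\rho}.$$
For polynomials $p$ of degree at most $K$, Markov's polynomial inequality gives $|p'(0)|\le2K^2\sup_{[0,1]}|p|$. By the Hahn–Banach and Riesz theorems, there is thus a random pair $(V,\sigma)\in[0,1]\times[-1,1]$ such that, for all these polynomials,
$$\mathbb E[\sigma p(V)]=\frac{p'(0)+Kp(0)}{3K^2}.\tag{14}$$

**The shapes.** Fix a smooth density $\chi$ with compact support in $(0,1)^d$. Write
$$|z-z'|^2-u^2=\sum_{l=0}^{d+1}A_l(z)p_l(z'),$$
where $(p_l)=(1,z'_1,\dots,z'_d,|z'|^2)$ and $(A_l)=(|z|^2-u^2,-2z_1,\dots,-2z_d,1)$. Put $c_l=\int\chi p_l$, $g_l=\chi p_l/c_l$ and $f_l=c_l\chi A_l$. Each $g_l$ is a density. For $L$ uniform on $\{0,\dots,d+1\}$,
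$$\mathbb E[f_L(z)g_L(z')]=\frac{\chi(z)\chi(z')\,(|z-z'|^2-u^2)}{d+2}.\tag{15}$$
Integrating over $z'$ shows that $\mathbb Ef_L\ge0$ once $u^2$ is below the total variance of $\chi$.

**The prior.** In one half of the torus, place $M\asymp h^{-d}$ disjoint pairs of cubes of side $h$, with local coordinates $z\in[0,1]^d$. For each pair, draw $(V,\sigma)$ and $L$ independently.

- On the first cube, set $g=h^rVg_L(z)$ and $f=h^s\sigma f_L(z)$.
- On the second cube, set $g=h^r(1-V)\chi(z)$.

Each pair has $Q$-mass exactly $h^{d+r}=1/n$. Distribute the remaining mass by a fixed smooth density supported in the other half of the torus. Set $f=0$ outside the first cubes. Both Hölder norms are bounded, and $|f|\le1/2$ for large $n$. By (14) and (15),
$$\mathbb E\psi\le-c\,h^{r+s}u^2/K^2.$$

**The posterior.** The likelihood factorizes over pairs. Except with probability $n^{-5}$, every pair contains at most $K$ targets. Suppose a first cube contains the targets $z_1',\dots,z_j'$, and its partner contains $j'$ targets. On the first cube,
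$$\bar f(z)=h^s\,\frac{\mathbb E[\sigma V^j(1-V)^{j'}]}{\mathbb E[V^j(1-V)^{j'}]}\cdot\frac{\mathbb E[f_L(z)\prod_ig_L(z_i')]}{\mathbb E[\prod_ig_L(z_i')]}.$$
By (14), the first ratio vanishes for $j\ge2$ and lies in $[0,1]$ for $j\le1$. The second ratio is nonnegative for $j=0$. For $j=1$, it is at least $-\|\chi\|_\infty u^2\,1\{|z-z_1'|<u\}$, by (15) and $g_0=\chi$.

Let $\mathcal N$ be the set of controls within distance $hu$ of a target in a first cube. Then $\bar f(X_i)\ge-Ch^su^2\,1\{i\in\mathcal N\}$. Given the targets, $|\mathcal N|$ is binomial with mean at most $nMK(2hu)^d\le CKnu^d$. Since $nu^d\ge1$, Chernoff's bound gives $|\mathcal N|\le CKnu^d$, with a larger constant, except with probability $e^{-K}$.

On these events, the Cauchy–Schwarz inequality gives, for nonnegative blind weights with Euclidean norm $|w|$,
$$\sum_iw_i\bar f(X_i)\ge-Ch^su^2\sqrt{Knu^d}\,|w|=-C\sqrt K\,|w|.$$

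**The bound.** Let $Z'$ be a conditionally independent copy of $Z$, and put $D=\sum_iw_i(Z_i-Z_i')$. Given $f$, the covariates and the weights, $\mathbb ED^2\ge\frac32|w|^2$ and $\mathbb ED^4\le48|w|^4$. By Hölder's inequality, $\mathbb E|D|\ge c|w|$. Unconditionally $\mathbb E|D|\le2\mathcal B(w)$, so $\mathbb E|w|\le C\mathcal B(w)$. Inequality (9) now yields
$$\mathcal B(w)\ge c\,n^{-\rho}K^{-2}-C\sqrt K\,\mathcal B(w)-Cn^{-5}.$$
Hence $\mathcal B(w)\ge c\,n^{-\rho}K^{-5/2}$. Lemma 8, whose proof is unchanged for the Hölder model, completes the argument. ∎
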